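# Complete Energy Delivery in Gyroscopic Networks of Identical Oscillators: an Arithmetic Speed Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Two identical oscillators with a constant gyroscopic coupling can pass the whole energy of an impulse from one to the other. We ask how long such a complete delivery takes when the receiver lies at least $d$ links away in a network of identical undamped oscillators. The number of nodes and the constant couplings may be chosen freely.

For bipartite networks, which include chains, trees and square grids, we determine the minimal time exactly. It equals $\frac{\pi}{2}\sqrt m$, where $m$ is the least integer congruent to $3$ modulo $4$ whose ordered divisors change residue modulo $4$ at least $d$ times.

This time grows as $d^{(1/2+o(1))\log_2\log d}$, faster than every power of $d$, even though the coupling strength is unlimited. The same growth law holds under any fixed bound on the coupling norm. Under such a bound it persists when a fraction $e^{-d}$ of the energy may be left behind.

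Odd cycles remove the obstruction. Over all networks with coupling norm at most $\Lambda$, the optimal time for $d\ge2$ is of order $d(1+\Lambda^{-2})$, with absolute constants. No coupling achieves less than a quarter of a natural period per link.

## I. Introduction

Skew-symmetric velocity couplings move energy between oscillators without creating or dissipating it, which makes them a natural tool for energy routing. Juchem and Loccufier [1] analysed the basic case of two identical oscillators. When the modal frequencies have a rational ratio $\tau/\sigma$ in lowest terms, the impulse response traces a closed Lissajous curve. They proved that the excited oscillator is then emptied completely if and only if $\tau-\sigma\equiv2\pmod4$.

With two oscillators, the energy has only one place to go. In a larger structure the intended receiver may be far from the disturbance, and the time needed to reach it becomes a design question. The usual weak-coupling approximation suggests a simple answer. It replaces the dynamics by a quantum walk, for which engineered chains of any length give perfect transfer in time linear in the distance at fixed coupling norm [2], [3].

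We show that the exact dynamics behave differently. For identical unit oscillators, the modal frequencies come in pairs with product $1$. A resonance of the whole network therefore requires many factorisations of a single integer. On a bipartite network complete delivery forces such a resonance, and the scarcity of divisors makes the delivery time superpolynomial in the distance. On a network with odd cycles delivery does not require resonance, and linear time is possible. For the designer, changing the topology achieves what increasing the gain cannot.

Perfect transfer has been studied in several neighbouring models. Mass–spring chains with engineered masses admit it [4], [5], but their frequencies are not paired. For quantum walks on oriented graphs it was characterised by Godsil and Lato [6]. Broken time-reversal symmetry is known to assist transport [7] and to allow transfer without periodicity [8]. The restriction that bipartiteness places on transfer phases appears in [9], and we adapt that argument. Our frequency pairing also occurs in graphs with a pendant vertex at every node, where it obstructs perfect transfer in the unweighted case [10]. To our knowledge, neither the divisor law for freely chosen couplings nor the resulting separation between topologies has been observed before.

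For the impulse response of identical undamped oscillators with constant couplings, this paper provides: (i) the shortest period of a closed Lissajous motion that reaches distance $d$; (ii) the exact minimal delivery time on bipartite networks and its growth rate; (iii) a lower bound for nearly complete delivery on bipartite networks with bounded coupling; and (iv) a design with odd cycles that is optimal among all networks up to an absolute factor for $d\ge2$.

## II. Model and Resonant Networks

### A. Network model

Let $J$ be a real skew-symmetric $N\times N$ matrix, and consider

$$\ddot x+J\dot x+x=0,\qquad x(0)=0,\quad \dot x(0)=e_a. \tag{1}$$

Node $a$ is the *host*. Nodes $k$ and $l$ are *linked* if $J_{kl}\ne0$, and distances refer to this graph. Node $k$ has energy $H_k=\frac12(x_k^2+\dot x_k^2)$. The case $N=2$ is the model of [1]. Differentiating along (1) verifies the two conservation laws

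$$\|x\|^2+\|\dot x\|^2=1,\qquad \|Jx\|^2+2\langle Jx,\dot x\rangle=0. \tag{2}$$

**Definition 1 (Delivery).** The network *delivers* to $b\neq a$ at time $T>0$ if $H_b(T)=\frac12$. For an integer $d\ge1$ and $\Lambda\in(0,\infty]$, let $T_{\rm all}(d,\Lambda)$ be the infimum of such times over all networks with operator norm $\|J\|\le\Lambda$ and $\operatorname{dist}(a,b)\ge d$. Let $T_{\rm bip}(d,\Lambda)$ be the same infimum over bipartite networks.

Write $L=\mathrm iJ=\sum_\lambda\lambda E_\lambda$ for the spectral decomposition of this Hermitian matrix. Put

$$w_\lambda=\|E_\lambda e_a\|^2,\qquad \Sigma=\{\lambda:w_\lambda>0\}.$$

Since $J$ is real, $w_{-\lambda}=w_\lambda$. For real $\lambda$ define

$$\omega=\sqrt{1+\lambda^2/4},\qquad \Omega=\omega+\lambda/2 .$$

The function $\Omega$ is increasing and satisfies

$$\Omega(\lambda)\,\Omega(-\lambda)=1,\qquad \lambda=\Omega-1/\Omega,\qquad 2\omega=\Omega+1/\Omega. \tag{3}$$

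On each eigenspace, (1) reads $\ddot u-\mathrm i\lambda\dot u+u=0$. Solving this and using the symmetry of $w$ gives

$$x(t)=\sum_{\lambda\in\Sigma}e^{\mathrm i\lambda t/2}\,\frac{\sin\omega t}{\omega}\,E_\lambda e_a,\qquad x_a(t)=\sum_{\lambda\in\Sigma}\frac{w_\lambda}{\omega}\sin\Omega t. \tag{4}$$

Thus $x(t)$ is obtained by applying to $e_a$ a polynomial in $L$ of degree less than $|\Sigma|$. If a node at distance at least $d$ ever moves, it follows that

$$|\Sigma|\ge d+1. \tag{5}$$

### B. Delivery and resonance

For a given $T$, put $f(\lambda)=e^{\mathrm i\Omega(\lambda)T}$. We call $\lambda$ *admissible* if $\omega T\in\pi\mathbb Z$. In that case (3) gives $f(-\lambda)=\overline{f(\lambda)}$.

**Proposition 1 (Delivery condition).** *The network delivers to $b$ at time $T$ if and only if every $\lambda\in\Sigma$ is admissible and*

$$\sum_{\lambda\in\Sigma}f(\lambda)E_\lambda e_a=\pm e_b. \tag{6}$$

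*If it does so and $\operatorname{dist}(a,b)\ge d$, then*

$$\sum_{\lambda\in\Sigma}w_\lambda f(\lambda)P(\lambda)=0\quad\text{for every polynomial } P \text{ with }\deg P<d. \tag{7}$$

*Proof.* At delivery, $x(T)$ and $\dot x(T)$ are multiples of $e_b$, so (2) gives $Jx(T)=0$. Node $b$ is not isolated, so $Je_b\neq0$ and $x(T)=0$. By (4), $x(T)=0$ is equivalent to admissibility of all of $\Sigma$, and then $\dot x(T)$ equals the left side of (6). This proves the equivalence. Finally, $e_a^\top P(L)e_b=0$ when $\deg P<d$, which gives (7). ∎

The converse step builds a network from spectral data. Part (a) below is the classical reconstruction of a Jacobi matrix [11], and part (b) uses its block version.

**Proposition 2 (Realisation).** *Let $\Sigma=-\Sigma$ be a finite real set with positive weights $w_\lambda=w_{-\lambda}$ of sum $1$.*

*(a) Some chain with $|\Sigma|$ nodes, hosted at one end, has these data and has $\|J\|=\max\Sigma$.*

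*(b) Suppose that every $\lambda\in\Sigma$ is admissible and that (7) holds for some $d\ge1$. Then some network with $|\Sigma|$ nodes delivers over distance at least $d$ at time $T$. It has $\|J\|=\max\Sigma$ and $J_{kl}=0$ for $|k-l|>2$. If $|\Sigma|=d+1$, the chain in (a) delivers from end to end at time $T$.*

*Proof.* The functions $\phi:\Sigma\to\mathbb C$ with $\phi(-\lambda)=\overline{\phi(\lambda)}$ form a real Euclidean space of dimension $|\Sigma|$, with inner product $\sum w_\lambda\phi\bar\psi$. Multiplication by $-\mathrm i\lambda$ is a skew-symmetric operator $\mathcal J$ on this space. In any orthonormal basis containing the constant function $1$, its matrix is a network with host $1$ and the required data. If the basis also contains $\pm f$, Proposition 1 gives delivery to that node.

For (a), orthonormalise $1,\mathcal J1,\mathcal J^21,\dots$. The matrix is tridiagonal with nonzero links. If $|\Sigma|=d+1$ in (b), then (7) says that the unit vector $f$ is orthogonal to the first $d$ basis vectors. Hence it is the last one, up to sign.

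For the general case of (b), put $y_{2k}=\mathcal J^k1$ and $y_{2k+1}=\mathcal J^kf$. Orthonormalise this sequence, skipping dependent vectors, to obtain $\phi_0=1,\ \phi_1=f,\ \phi_2,\dots$. Since $\mathcal Jy_j=y_{j+2}$, we have $\mathcal J\phi_j\in\operatorname{span}(\phi_0,\dots,\phi_{j+2})$. Skew-symmetry then gives the band structure.

By interpolation, (7) forces $|\Sigma|\ge d+1$. It also makes the even-indexed vectors among $y_0,\dots,y_d$ orthogonal to the odd-indexed ones. These $d+1$ vectors are therefore independent, and their orthonormalisation does not mix parities. Consequently a node $j\le d-2$ can be linked only to $j\pm2$. Every path from node $0$ to node $1$ must visit all of $0,\dots,d$, so it has length at least $d$. ∎

We can now describe the network version of a resonant pair. Let $D(m)$ denote the number of positive divisors of $m$, and let $h_k$ be the least $m$ with $D(m)\ge k$. The values of $h_k$ are Ramanujan's highly composite numbers [12].

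**Theorem 1 (Shortest closed Lissajous motion).** *Suppose that the host curve $(x_a,\dot x_a)$ has period $T$ and that some node at distance at least $d$ moves. Then*

$$T\ge2\pi\sqrt{h_{d+1}},$$

*and equality is attained by a chain.*

*Proof.* The coefficients of $x_a$ in (4) are positive. Hence $T$ is a period exactly when $\Omega T\in2\pi\mathbb Z$ throughout $\Sigma$. By (3) and the symmetry of $\Sigma$, this gives $\Omega T=2\pi\tau$ and $T/\Omega=2\pi\sigma$ with positive integers $\tau,\sigma$. Their product $m=(T/2\pi)^2$ does not depend on $\lambda$. Distinct $\lambda$ give distinct divisors $\tau$, so (5) yields $D(m)\ge d+1$.

Conversely, take $m=h_{d+1}$ and apply Proposition 2(a) to $\Sigma=\{(\tau-m/\tau)/\sqrt m:\tau\mid m\}$ with equal weights. The period condition holds at $2\pi\sqrt m$. The node at distance $d$ moves, because its derivative of order $d+1$ at $t=0$ is, up to sign, the product of the first $d$ links. ∎

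**Remark 1 (Round trips).** Suppose that the motion reaches distance $d$ and that all energy is back at the host at time $T'>0$. As in Proposition 1, $x(T')=0$ and $\dot x(T')=\pm e_a$. Thus $2T'$ is a period, and $T'\ge\pi\sqrt{h_{d+1}}$ on every network.

## III. Bipartite Networks: Ordered Divisors

### A. Exact minimal time

For odd $\tau$, let $\chi(\tau)=(-1)^{(\tau-1)/2}$. Given a positive integer $m\equiv3\pmod4$, list in increasing order its divisors $\tau$ with

$$|\tau-m/\tau|\le\Lambda\sqrt m. \tag{8}$$

Let $V_\Lambda(m)$ be the number of sign changes of $\chi$ along this list. Let $m(d,\Lambda)$ be the least such $m$ with $V_\Lambda(m)\ge d$. Its existence follows from the construction in the proof of Theorem 3.

**Theorem 2 (Divisor law).** *A bipartite network never delivers over an even distance. For all $d\ge1$ and $\Lambda\in(0,\infty]$,*

$$T_{\rm bip}(d,\Lambda)=\frac\pi2\sqrt{m(d,\Lambda)}.$$

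*For odd $d$ the minimum is attained by a chain with $d+1$ nodes.*

*Proof.* Let $Z$ be the diagonal matrix with entries $1$ on the colour class of $a$ and $-1$ on the other class. Then $ZJZ=-J$, so $ZE_\lambda=E_{-\lambda}Z$. Suppose that the network delivers to $b$ at time $T$. Applying $Z$ to (6) and comparing spectral components gives $f(-\lambda)=Z_{bb}f(\lambda)$. Hence

$$f(\lambda)^2=Z_{bb}\qquad(\lambda\in\Sigma).$$

*Case (a): even distance.* Here $f=\pm1$, so $\Omega T=\pi\tau$ and $T/\Omega=\pi\sigma$ with integers $\tau,\sigma$. Admissibility says that $\tau+\sigma$ is even. Therefore $\tau\equiv\tau\sigma=T^2/\pi^2\pmod2$, and $f=(-1)^\tau$ is constant on $\Sigma$. Then (6) gives $e_b=\pm e_a$, a contradiction.

*Case (b): odd distance.* Here $f=\pm\mathrm i$, so $\Omega T=\pi\tau/2$ and $T/\Omega=\pi\sigma/2$ with odd positive $\tau,\sigma$. Admissibility says that $4\mid\tau+\sigma$. Thus $m=\tau\sigma=4T^2/\pi^2$ is congruent to $3$ modulo $4$, and

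$$\lambda=\frac{\tau-m/\tau}{\sqrt m},\qquad f(\lambda)=\mathrm i\chi(\tau). \tag{9}$$

These divisors satisfy (8), and $\lambda$ increases with $\tau$. If $\chi$ changed sign fewer than $d$ times along $\Sigma$, some real polynomial of degree less than $d$ would have the sign of $\chi$ at every point of $\Sigma$. This contradicts (7), so $V_\Lambda(m)\ge d$.

For the converse, let $m=m(d,\Lambda)$ and $T=\frac\pi2\sqrt m$. The map $\tau\mapsto m/\tau$ reverses the list (8) and changes the sign of $\chi$. Hence $V_\Lambda(m)=2V'+1$, where $V'$ counts the sign changes below $\sqrt m$. We may therefore assume that $d$ is odd.

Select $(d+1)/2$ listed divisors below $\sqrt m$ on which $\chi$ alternates, and add their complements. Through (9) we obtain a symmetric admissible set $\Sigma\subset[-\Lambda,\Lambda]$ of size $d+1$ on which $f$ alternates. Put $\Pi(z)=\prod_{\lambda\in\Sigma}(z-\lambda)$, and choose $w_\lambda$ proportional to $1/|\Pi'(\lambda)|$. Since $\Pi'$ also alternates on $\Sigma$, condition (7) becomes Lagrange's identity

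$$\sum_{\lambda\in\Sigma}\frac{P(\lambda)}{\Pi'(\lambda)}=0\qquad(\deg P<d).$$

Proposition 2(b) supplies the chain. ∎

For odd $\tau$ and $\sigma$, the condition $4\mid\tau+\sigma$ is the criterion $\tau-\sigma\equiv2\pmod4$ of [1]. Delivery over an odd distance $d$ thus needs at least $(d+1)/2$ such pairs, not necessarily coprime, all with the same product.

### B. Growth with the distance

We use Wigert's bound [13, Theorem 317]:

$$\log D(m)\le(\log2+o(1))\frac{\log m}{\log\log m}\qquad(m\to\infty). \tag{10}$$

Having many divisors does not by itself give many sign changes. Oscillations of characters over divisors have been studied on average [14], whereas we need an extremal construction.

**Theorem 3 (Superpolynomial delivery time).** *For each fixed $\Lambda\in(0,\infty]$, as $d\to\infty$,*

$$\log T_{\rm bip}(d,\Lambda)=\Big(\frac1{2\log2}+o(1)\Big)\log d\,\log\log d .$$

*Proof.* The lower bound follows from Theorem 2, (10) and $d<D(m)\le m$. For the upper bound we construct, for every large $k$, an integer $m\equiv3\pmod4$ with

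$$V_\Lambda(m)\ge2^k/k,\qquad \log m\le k\log k+O\big(k\sqrt{\log k}\big). \tag{11}$$

Taking the least $k$ with $2^k/k\ge d$ then finishes the proof.

*1) Separated divisors.* Put $R=\lceil e^{\sqrt{\log k}}\rceil$ and $l=\lceil2k/\sqrt{\log k}\rceil$. Split the first $kR$ odd primes into $k$ groups of size $R$. By Chebyshev's estimates, the largest of these primes, $B$, satisfies $\log B=\log k+O(\sqrt{\log k})$. Choose $p_i$ uniformly from the $i$th group, independently, and put $\Delta=\frac12B^{-l}$.

A ratio of two distinct positive integers not exceeding $B^l$ has a logarithm of modulus at least $2\Delta$. Fix a nonzero $\epsilon\in\{-1,0,1\}^k$ and put $X=\sum\epsilon_i\log p_i$. If $\epsilon$ has at most $l$ nonzero entries, then $|X|\ge2\Delta$.

Otherwise, select $l$ indices in its support and condition on all the other primes. By unique factorisation, the $R^l$ possible values of $X$ are distinct. Any two differ by the logarithm of a ratio of the kind just described. Hence at most one lies in $(-\Delta,\Delta)$, and

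$$\Pr(|X|<\Delta)\le R^{-l}\le e^{-2k}.$$

Since $3^ke^{-2k}<1$, some choice of primes has $|X|\ge\Delta$ for all nonzero $\epsilon$. For $Q=p_1\cdots p_k$, the logarithms of the $2^k$ divisors of $Q$ are then $\Delta$-separated.

*2) Localisation.* Fix $\kappa\in(0,1]$ with $2\sinh\kappa\le\Lambda$, and put $Y=\sqrt k\log B$. For a uniformly chosen divisor $g$ of $Q$, the quantity $\log(g/\sqrt Q)$ has mean zero and variance at most $Y^2/4$. At least three quarters of its values therefore lie in $[-Y,Y]$. Since $Y=o(k)$, for large $k$ there is $c\in[-Y,Y]$ such that at least $2^k/k$ divisors satisfy

$$|\log(g/\sqrt Q)-c|\le\kappa/2. \tag{12}$$

*3) Creating the sign changes.* Let $u$ and $v$ be the least odd integers with $u\ge2/\Delta$ and $v\ge e^{3Y}$. Choose an odd $v'\in[ve^{2c},ve^{2c}+4]$ such that

$$m=Q\,u(u+2)\,vv'\equiv3\pmod4 .$$

This integer obeys the size bound in (11), and $\log(v'/v)=2c+o(1)$.

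For each $g$ in (12), consider the two divisors $gvu$ and $gv(u+2)$ of $m$. Both satisfy $|\log(\tau/\sqrt m)|\le\kappa/2+o(1)$, and hence (8). They have opposite values of $\chi$. The intervals that they bound are disjoint for different $g$, because $\log(1+2/u)<\Delta$. Each interval contains a sign change, which proves (11). ∎

### C. Nearly complete delivery

The arithmetic obstruction persists when a very small part of the energy may be left behind.

**Theorem 4.** *Fix $\Lambda<\infty$. Consider a bipartite network with $\|J\|\le\Lambda$, $\operatorname{dist}(a,b)\ge d$ and $H_b(T)\ge\frac12(1-\varepsilon)$.*

*1) Suppose that $T\ge2$, and let $m$ be a nearest integer to $4T^2/\pi^2$. If $D(m)\le d$, then*

$$\varepsilon\ge(CT)^{-4D(m)-8},$$

*where $C$ depends only on $\Lambda$.*

*2) If $\varepsilon\le\exp(-d^\gamma)$ for a fixed $\gamma\in(0,1]$, then as $d\to\infty$,*

$$\log T\ge\Big(\frac{\gamma}{2\log2}-o(1)\Big)\log d\,\log\log d .$$

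*Proof.* We may assume $\varepsilon\le\frac12$. Below, $C\ge2$ denotes constants depending only on $\Lambda$. In the first three steps $T\ge2$, and we put $\eta=T\varepsilon^{1/4}$ and $\mu=2T/\pi$.

*1) Approximate periodicity.* The components of $x(T)$ and $\dot x(T)$ orthogonal to $e_b$ have norm at most $\sqrt\varepsilon$. By (2), $\|Jx(T)\|^2\le4\Lambda\sqrt\varepsilon$. Also $\dot H_b=-\dot x_b(J\dot x)_b\le\|Je_b\|$, so $\|Je_b\|\ge1/(4T)$. Together these estimates give $\|x(T)\|\le C\eta$.

Write $\xi=(x,\dot x)$, and let $Z$ be as in Theorem 2. Uniqueness for (1) gives $x(-t)=-Zx(t)$. Hence $\|\xi(-T)-Z_{bb}\,\xi(T)\|\le C\eta$. The flow is orthogonal, so $\|\xi(4T)-\xi(0)\|\le C\eta$. By (4),

$$\|\xi(4T)-\xi(0)\|^2=2-2\dot x_a(4T)=4\sum_{\lambda\in\Sigma}w_\lambda\frac\Omega\omega\sin^2(\pi\mu\Omega).$$

Put $\rho(\lambda)=\operatorname{dist}(\mu\Omega,\mathbb Z)+\operatorname{dist}(\mu/\Omega,\mathbb Z)$. The symmetry of $w$ now gives $\sum w_\lambda\rho(\lambda)^2\le C\eta^2$.

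*2) A polynomial that is small on the spectrum.* Let $P$ be the monic polynomial whose roots are those numbers $(\tau-m/\tau)/\mu$, with $\tau\mid m$, that have modulus at most $\Lambda+1$. Its degree $r$ is at most $D(m)$.

For $\lambda\in\Sigma$, let $\tau$ and $\sigma$ be nearest integers to $\mu\Omega$ and $\mu/\Omega$. Then $|\tau\sigma-\mu^2|\le CT\rho(\lambda)$. If the right side is below $\frac12$, then $\tau\sigma=m$, and $\lambda$ lies within $\rho(\lambda)$ of a root of $P$. Otherwise $1\le2CT\rho(\lambda)$. In both cases $|P(\lambda)|\le C(2\Lambda+1)^rT\rho(\lambda)$, and therefore

$$\|P(L)e_a\|\le C(2\Lambda+1)^rT^2\varepsilon^{1/4}. \tag{13}$$

*3) Energy must cross every link.* Orthonormalising $e_a,Je_a,J^2e_a,\dots$ represents the motion on a chain with links $n_1,n_2,\dots$. For $j\le d$, the first $j$ basis vectors are orthogonal to $e_b$. Thus energy at least $\frac14$ has crossed link $j$ by time $T$. The power through that link is at most $|n_j|$, so $|n_j|\ge1/(4T)$. As $P$ is monic of degree $r\le d$,

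$$\|P(L)e_a\|\ge|n_1\cdots n_r|\ge(4T)^{-r}.$$

Comparison with (13) proves the first claim.

*4) Asymptotics.* The exponential series for the flow bounds the amplitude at $b$ by $\sum_{j\ge d}((1+\Lambda)T)^j/j!$. Hence $T\to\infty$ as $d\to\infty$. Either $D(m)>d$ or the first claim applies. In both cases $d^\gamma\le(4D(m)+8)\log(CT)$, and (10) gives the second claim. ∎

For $\gamma=1$ this lower bound matches Theorem 3, including the constant.

## IV. Controller Design

We now treat the graph itself as a design variable. In Theorem 2, bipartiteness forced the phases $f(\lambda)$ to equal $\pm\mathrm i$. On a general network every admissible $\lambda$ is available, and the phases can be made to cancel in (7).

**Theorem 5 (Linear-time delivery).** *There is an absolute constant $C$ such that, for all $d\ge1$ and $\Lambda\in(0,\infty]$,*

$$\max\Big\{\frac{\pi d}2,\ \frac{4\pi(d-1)}{\Lambda^2}\Big\}\le T_{\rm all}(d,\Lambda)\le C\,d\,(1+\Lambda^{-2}).$$

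*The upper bound is achieved with at most $2d+2$ nodes and at most four links per node.*

*Proof.* *1) Lower bounds.* Consider a network that delivers over distance at least $d$ at time $T$. By (5), $\omega$ takes at least $(d+1)/2$ values on $\Sigma$. These are multiples of $\pi/T$ in $[1,1+\Lambda^2/8]$, so $T\ge4\pi(d-1)/\Lambda^2$.

Next suppose that $T<\pi d/2$. Put $\nu(\lambda)=\Omega(-|\lambda|)\in(0,1]$ and

$$\psi(\lambda)=\begin{cases}\cos(T\nu(\lambda)),&d\text{ odd},\\ \operatorname{sgn}(\lambda)\sin(T\nu(\lambda)),&d\text{ even}.\end{cases}$$

By admissibility, $\psi$ agrees on $\Sigma$ with $\operatorname{Re}f$ in the first case and with $-\operatorname{Im}f$ in the second. It has at most $d-1$ real zeros and has constant sign on each complementary interval. So there is a real $P$ of degree less than $d$ with $P\psi>0$ away from these zeros. By (5), $\sum w_\lambda P(\lambda)\psi(\lambda)>0$, contradicting (7).

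*2) Spreading the phases.* Take $T=\pi s$ with $s$ a positive integer. The points

$$\lambda_j=\tfrac2s\sqrt{2sj+j^2}\qquad(j\ge1)$$

are admissible and increasing, with phases $f_j=\exp\big(\mathrm i\pi(s+j+\sqrt{2sj+j^2})\big)$.

Fix a trigonometric polynomial $G(\theta)=1+\sum_{r=1}^{r_0}c_r\cos r\theta$ with $G\le0$ for $\pi/4\le|\theta|\le\pi$. One is obtained by uniformly approximating an even continuous function of positive mean that equals $-1$ there, and normalising. Put $c=\sum|c_r|$, $K=\lceil8c^2\rceil$ and $M=2Kd$.

Split $\{1,\dots,M\}$ into $2d$ blocks of $K$ consecutive integers. Call a block *good* if its phases $f_j$ meet all four closed quadrants. If a block $I$ misses the quadrant centred at angle $\vartheta$, summing $G(\arg f_j-\vartheta)\le0$ over $I$ gives

$$K\le\sum_{r=1}^{r_0}|c_r|\,\Big|\sum_{j\in I}f_j^{\,r}\Big|. \tag{14}$$

Choose $s$ uniformly from $\{S+1,\dots,2S\}$, where

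$$S=\big\lceil M\max\{C_0,\,12/\Lambda^2\}\big\rceil$$

and $C_0$ is a large absolute constant. For $l<j$ in the same block, $(f_j\bar f_l)^r=(-1)^{r(j-l)}e^{2\pi\mathrm iF(s)}$, where

$$F(s)=\frac r2\Big(\sqrt{2sj+j^2}-\sqrt{2sl+l^2}\Big),\qquad F'(s)=\frac r2\int_l^j\frac{s\,dy}{y^{1/2}(2s+y)^{3/2}}.$$

On $[S,2S]$ we have $1\le y\le M\le s$. Hence $F'$ is decreasing there, and for $C_0$ large enough,

$$\frac1{15\sqrt{SM}}\le F'(s)\le\frac{r_0K}{\sqrt S}\le\frac12 .$$

The Kusmin–Landau inequality [15] states that if $F'$ is monotone and $0<\delta\le F'\le1-\delta$ on an interval, then the sum of $e^{2\pi\mathrm iF}$ over the integers of that interval has modulus at most $\cot(\pi\delta/2)<1/\delta$. It gives $|\mathbb E(f_j\bar f_l)^r|\le15\sqrt{M/S}$.

By the Markov and Cauchy–Schwarz inequalities, (14) has probability at most

$$c\,\big(1/K+15\sqrt{M/S}\big)^{1/2}.$$

This is at most $\frac12$ for $C_0$ large enough. We can therefore fix an $s$ for which at least $d$ blocks are good.

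*3) Choosing the weights.* We claim that $0$ lies in the convex hull of the vectors

$$U_j=\big(\operatorname{Re}((\mathrm i\lambda_j)^kf_j)\big)_{0\le k<d}\in\mathbb R^d,\qquad 1\le j\le M.$$

Otherwise, separation gives a real polynomial $Q$ of degree less than $d$ with $\operatorname{Re}(Q(\mathrm i\lambda_j)f_j)>0$ for all $j$. Write $Q(\mathrm i\lambda)=A(\lambda^2)+\mathrm i\lambda B(\lambda^2)$ with real polynomials $A$ and $B$. Together they change sign at most $d-1$ times on $(0,\infty)$. So there is a good block on whose range neither changes sign. That block meets every quadrant, and thus contains an index with

$$\operatorname{Re}(Q(\mathrm i\lambda_j)f_j)=A(\lambda_j^2)\operatorname{Re}f_j-\lambda_jB(\lambda_j^2)\operatorname{Im}f_j\le0.$$

This contradiction proves the claim.

By Carathéodory's theorem, $0$ is a convex combination, with positive coefficients, of at most $d+1$ of the $U_j$. Divide each coefficient equally between $\lambda_j$ and $-\lambda_j$. The resulting weights satisfy (7) on at most $2d+2$ admissible points. Proposition 2(b) gives the network, and

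$$\|J\|\le\lambda_M\le2\sqrt{3M/S}\le\Lambda,\qquad T\le2\pi S\le Cd(1+\Lambda^{-2}).\qquad∎$$

For large $d$, a network with odd cycles and any fixed coupling bound therefore outperforms every bipartite network, however strongly coupled. The advantage is confined to one-way transport. By Remark 1 and (10), a complete return to the host takes superpolynomial time on these fast networks as well, if it occurs at all.

## V. Examples

### A. Case A - Optimal chains

With unlimited coupling, listing divisors gives the following values.

| $d$ | 1 | 3 | 5 | 7 | 9 | 11 |
|---|---|---|---|---|---|---|
| $m(d,\infty)$ | 3 | 15 | 75 | 255 | 315 | 315 |
| $T_{\rm bip}(d,\infty)$ | 2.72 | 6.08 | 13.60 | 25.08 | 27.88 | 27.88 |

For $m=15$, the divisors $1,3,5,15$ alternate modulo $4$ and give $\Sigma=\{\pm2,\pm14\}/\sqrt{15}$. The corresponding four-node chain has links $(\sqrt{28},\,12,\,\sqrt{28})/\sqrt{15}$ and delivers at $T=\frac\pi2\sqrt{15}$. By Theorem 2, no chain with three or five nodes delivers from end to end at any time.

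The absorption design $(\tau,\sigma)=(11,9)$ of [1] has coupling $\Lambda=2/\sqrt{99}$. Since $|\tau-m/\tau|\ge2$, condition (8) requires $m\ge99$. Its delivery time $\frac\pi2\sqrt{99}\approx15.6$ is thus minimal among bipartite networks of every size with that coupling bound.

### B. Case B - A triangle

Take $d=2$ and $T=\pi s$, now with real $s$ satisfying $3\le s^2<15/4$. For $k=2,5$, put $y_k=\sqrt{k^2-s^2}$. The point $2y_k/s$ is admissible, with phase $(-1)^ke^{\mathrm i\pi y_k}$. Both $\cos\pi y_2$ and $\cos\pi y_5$ are negative. Hence (7) has positive symmetric weights on the four points $\pm2y_k/s$ exactly when

$$y_2\tan\pi y_2=y_5\tan\pi y_5 .$$

Over the given range, the left side runs from $0$ to $-\infty$, while the right side stays negative and bounded. A solution therefore exists. Numerically $s^2\approx3.7369$, and Proposition 2(b) gives

$$J_{20}\approx1.631,\qquad J_{21}\approx0.499,\qquad J_{31}\approx1.552,\qquad J_{32}\approx4.210 .$$

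This network is a triangle with the host $0$ attached at node $2$. It delivers to node $1$ at $T\approx6.073$. The distance is exactly $2$, which is impossible on any bipartite network.

## VI. Conclusions

For identical undamped oscillators with constant gyroscopic couplings, the modulo-4 criterion of [1] extends to an exact law for the delivery time on bipartite networks. That time is set by the ordered divisors of one integer and is superpolynomial in the distance. Networks with odd cycles achieve linear time, and for $d\ge2$ the optimal dependence on distance and coupling norm is determined up to absolute constants.

We have not determined the best constant in Theorem 5 or the least number of odd cycles needed. Theorem 4 gives superpolynomial growth for very small residual energies, and it makes no such claim for a fixed tolerance.
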